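# Optimal memory in a Non-monotone Inexact Restoration Method for nondegenerate nonlinear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Francisco, Gonçalves, Bazán and Paredes observed that Inexact Restoration performs better when the penalty function is compared with a Zhang–Hager average of its past values. We prove that this averaging can lower the exponent of the worst-case complexity, and we find the optimal amount of it. We assume bounded data with Lipschitz second derivatives, uniformly nondegenerate constraints, a known multiplier bound, and a restoration that succeeds with a displacement proportional to the infeasibility. If the memory of the average is $Q_k=(k+1)^\alpha$, $0\le\alpha<1$, a method with quadratic tangent models and no correction steps needs, in the worst case,
$$\Theta\big(\varepsilon^{-\max\{2/(1+\alpha),\,1/(1-\alpha)\}}\big)$$
iterations to find an $\varepsilon$-KKT point. Thus $\alpha=1/3$, and no other exponent, gives the order $\varepsilon^{-3/2}$ that is optimal for unconstrained problems. With the standard acceptance test and bounded memory, no choice of tangent steps improves on $\varepsilon^{-2}$. With a smooth exact restoration and models of degree $p$, the least exponent that gives $O(\varepsilon^{-(p+1)/p})$ is $\alpha=(p-1)/(p+1)$.

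**Keywords.** Inexact Restoration Method · Non-monotone line-search · Worst-case complexity · Maratos effect

**AMS Classification.** 49M37 · 65K05 · 90C30 · 90C60

## 1 Introduction

We study the problem
$$\text{Minimize } f(x),\quad\text{subject to } H(x)=0\text{ and }x\in\Omega, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $H:\mathbb R^n\to\mathbb R^m$, and $\Omega$ is closed and convex. We write $\Gamma$ for the feasible set and $h(x)=\|H(x)\|$ for the infeasibility. All norms are Euclidean or the induced ones. Our standing assumption is:

**(H1)** $f$ and $H$ are twice continuously differentiable. There is $K\ge1$ such that, on $\Omega$, these functions and their first two derivatives are bounded by $K$, and the second derivatives are $K$-Lipschitz.

The Inexact Restoration Method (IRM) of Martínez and Pilotta [17] moves from $x_k$ to a more feasible point $y_k$, and then takes a step tangent to the constraints. In the version of Fischer and Friedlander [10], the step is judged by the penalty function
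$$\phi(x,\theta)=\theta f(x)+(1-\theta)h(x)$$
through the test
$$\phi(x_{k+1},\theta_{k+1})\le \mathcal T_k+\frac{1-r}{2}\big(h(y_k)-h(x_k)\big), \tag{2}$$
with $\mathcal T_k=\phi(x_k,\theta_{k+1})$. Francisco, Gonçalves, Bazán and Paredes [11] replaced this reference value by an average of Zhang–Hager type [22]:
$$\mathcal T_k=\max\{C_k,\phi(x_k,\theta_{k+1})\},\qquad Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_k\mathcal T_k+\phi(x_{k+1},\theta_{k+1})}{Q_{k+1}}. \tag{3}$$
We call $Q_k$ the *memory*. They proved that the convergence properties of [10] persist when $\sup\eta_k<1$. Their experiments showed savings in function evaluations, typically greatest for the largest value tried, $\eta_k=0.99$. This leaves two questions. Does non-monotonicity provably help, and how should $\eta_k$ be chosen?

Existing theory does not settle them. Bueno and Martínez [3] proved an $O(\varepsilon^{-2})$ bound for a monotone IRM. The bounds for non-monotone line-searches in [7, 12] at best match the monotone order, and a provable advantage is listed as a direction for future work, for direct search, in [9]. Panier and Tits [20] combined non-monotonicity with correction steps to avoid the Maratos effect [15], but that benefit is local.

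For unconstrained problems, second derivatives give the order $\varepsilon^{-3/2}$ [19], and derivatives up to order $p$ cannot give less than $\varepsilon^{-(p+1)/p}$ [4]. Rates of this kind have been carried over to nonlinear constraints by target following with scaled optimality conditions [6], by nonlinearly constrained subproblems [16], and by retracting every trial point onto a manifold [1, 13]. For inequality constraints, a barrier with a change of coordinates transfers the rates of first-order methods [14]. The closest upper bound to ours is that of Dimou and O'Neill [8]. They obtain $O(\varepsilon^{-3/2})$, and also second-order stationarity, for equality constraints, using an exact penalty function and second-order corrections.

We show that memory alone can take the place of these devices. Our method keeps (3) unchanged and tests only uncorrected tangent points. Under (H1), the nondegeneracy assumption (H2) below, and success of the restoration phase, its worst-case number of iterations is as follows.

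| Memory | Iterations to reach an $\varepsilon$-KKT point |
|---|---|
| $\eta_k\equiv\eta$, with $1-\eta\ge e^{-1/\varepsilon}$ | $\Theta\big((1-\eta)\varepsilon^{-2}+(1-\eta)^{-1}\varepsilon^{-1}\big)$ |
| $Q_k=(k+1)^\alpha$, $0\le\alpha\le1/3$ | $\Theta\big(\varepsilon^{-2/(1+\alpha)}\big)$ |
| $Q_k=(k+1)^\alpha$, $1/3\le\alpha<1$ | $\Theta\big(\varepsilon^{-1/(1-\alpha)}\big)$ |

The lower bounds $(1-\eta)\varepsilon^{-2}$ and $\varepsilon^{-2/(1+\alpha)}$ hold for *every* choice of tangent steps that passes (2). So the gap between $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$ is due to the acceptance rule. We know of no earlier result in which the averaging weights alone lower the complexity exponent, and of no earlier $O(\varepsilon^{-3/2})$ bound for an IRM applied to (1).

The exponent $1/3$ has an informal explanation. A tangent step of length $s$ gains about $\varepsilon s$ and creates an infeasibility of about $s^2$, so a monotone test only admits $s\approx\varepsilon$. The average lags behind the iterates and stores a reserve of about $Q\varepsilon s$, which admits $s\approx Q\varepsilon$. A second-order method wants $s\approx\varepsilon^{1/2}$. This requires $Q\approx\varepsilon^{-1/2}$, the cube root of the number of iterations.

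We now fix notation. Let $\nabla H$ be the Jacobian of $H$, $N_\Omega$ the normal cone, and $L(x,\lambda)=f(x)+\langle\lambda,H(x)\rangle$. For $x,y\in\Omega$ put
$$T(y)=\{z\in\Omega\mid\nabla H(y)(z-y)=0\},$$
$$R(x,\lambda)=\operatorname{dist}\big(-\nabla L(x,\lambda),N_\Omega(x)\big),\qquad \omega(x)=h(x)+\inf_\lambda R(x,\lambda)\le 2K.$$
We call $x$ an *$\varepsilon$-KKT point* if $\omega(x)\le\varepsilon$. The next assumption involves the multiplier safeguard $\Lambda$ of the algorithm.

**(H2)** There are $\kappa\ge1$ and $\nu\in(0,1]$ such that, for all $x,x'\in\Omega$ with $h(x),h(x')\le\nu$ and all $\lambda,\lambda'$:

- (a) $\|\lambda\|\le\kappa\operatorname{dist}(-\nabla H(x)^T\lambda,N_\Omega(x))$;
- (b) $\|\lambda-\lambda'\|\le\kappa\big(\|x-x'\|+R(x,\lambda)+R(x',\lambda')\big)$;
- (c) $R(x,\lambda)\le\nu$ implies $\|\lambda\|\le\Lambda$.

On compact sets this follows from the linear independence constraint qualification, for $\Lambda$ large (Proposition 1). Strict complementarity is not needed.

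Section 2 states the method. Section 3 proves the upper bounds, a local convergence result, and the extension to models of degree $p$. Section 4 gives the examples behind the lower bounds, and Section 5 concludes.

## 2 Description of the method

Algorithm 1 replaces the single projected gradient direction of [11] by a polygonal path of such directions, computed on a quadratic model. Backtracking is done along this path.

---

**Algorithm 1 - Non-monotone Inexact Restoration Method with a tangent path**

Let $r\in[0,1)$, $\beta\ge1$, $\Lambda\ge1$, $\gamma>0$, $\theta_0\in(0,1/(1+\Lambda)]$ and $\eta_k\in[0,1]$. Given $x_0\in\Omega$, set $C_0=\phi(x_0,\theta_0)$, $Q_0=1$, $\rho=1$ and $k=0$.

**Step 1. Restoration Phase:** Find $y_k\in\Omega$ with
$$h(y_k)\le rh(x_k),\qquad\|y_k-x_k\|\le\beta h(x_k). \tag{4}$$

**Step 2. Penalty Parameter:** Let $\theta_{k+1}$ be the largest of $\theta_k,\theta_k/2,\theta_k/4,\dots$ with
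$$\phi(y_k,\theta_{k+1})\le\phi(x_k,\theta_{k+1})+\tfrac{1-r}{2}\big(h(y_k)-h(x_k)\big). \tag{5}$$
Define $\mathcal T_k$ by (3), put $S_k=\mathcal T_k-\phi(x_k,\theta_{k+1})$, and choose $\Delta_k\in[\sqrt{S_k},+\infty]$.

**Step 3. Tangent Path:** Put $z_0=y_k$ and $z_1=\operatorname{Proj}_{T(y_k)}(y_k-\nabla f(y_k)/\rho)$. Choose $\lambda_k$ with $\|\lambda_k\|\le\Lambda$ and
$$-\nabla L(y_k,\lambda_k)-\rho(z_1-y_k)\in N_\Omega(z_1), \tag{6}$$
or $\lambda_k=0$ if there is no such vector. Let $B_k=\nabla^2L(y_k,\lambda_k)$. If $\|B_k\|>\rho$, double $\rho$ and restart Step 3. Otherwise let
$$q(z)=\langle\nabla f(y_k),z-y_k\rangle+\tfrac12\langle z-y_k,B_k(z-y_k)\rangle,$$
$$z_j=\operatorname{Proj}_{T(y_k)}\big(z_{j-1}-\nabla q(z_{j-1})/\rho\big),\qquad \sigma_j=\|z_j-z_{j-1}\|,\qquad a_j=\sigma_1+\dots+\sigma_j.$$
Stop at the first $J\ge1$ with $\sigma_J\le a_J^2$ or $a_J\ge\Delta_k$.

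**Step 4. Minimization Phase:** Starting from $j=J$, test whether
$$\phi(z_j,\theta_{k+1})\le\mathcal T_k+\tfrac{1-r}{2}\big(h(y_k)-h(x_k)\big)-\gamma a_j^2. \tag{7}$$
If (7) fails with $j=1$, double $\rho$ and return to Step 3. If it fails with $j>1$, replace $j$ by the largest $i\ge1$ with $a_i\le a_j/2$ (by $1$ if there is none) and test again. Call the accepted index $j_k$.

**Step 5.** Put $x_{k+1}=z_{j_k}$, $s_k=a_{j_k}$ and $\pi_k=\min_{1\le i\le j_k}\sigma_i$. Record $u_k=z_i$, where $i$ is the last index attaining this minimum. Update $Q_{k+1}$ and $C_{k+1}$ by (3), increase $k$ and return to Step 1.

---

The points $u_k$ are the output. We call iteration $k$ *full* if $\sigma_{j_k}\le s_k^2$. In that case the end of the path was accepted and $\Delta_k$ did not shorten it.

As in [10, 11], we assume throughout that Step 1 succeeds. The displacement bound in (4) is that of [17], and it implies the bound on $f(y_k)$ used in [10, 11]. The projections of Step 3 need no new evaluations, and their cost is not counted below.

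The memory $Q_k=(k+1)^\alpha$, $0\le\alpha<1$, is produced by
$$\eta_k=\frac{(k+2)^\alpha-1}{(k+1)^\alpha}\in[0,1].$$
For any choice of $\eta_k$ we have $1\le Q_k\le k+1$ and $Q_{k+1}\le2Q_k$.

The following standard argument relates (H2) to the usual constraint qualification.

**Proposition 1.** *Let (H1) hold, and let $\Omega=\{x\mid c_i(x)\le0,\ i=1,\dots,l\}$ be compact, with $c_i$ convex and $C^2$. Suppose that at every point of $\Gamma$ the gradients of the components of $H$ and of the active $c_i$ are linearly independent. Then (H2) holds for all large $\Lambda$.*

*Proof:* For $\delta>0$, let $A(x)$ have as columns the $\nabla H_i(x)$ and those $\nabla c_i(x)$ with $c_i(x)\ge-\delta$. By compactness there is $\delta\in(0,1]$ such that $\|A(x)w\|\ge\delta\|w\|$ for all $w$, whenever $x\in\Omega$ and $h(x)\le\delta$. Take $\nu=\delta$. At such points $N_\Omega(x)$ is generated by the active gradients, which gives (a).

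Next write $R(x,\lambda)=\|\nabla f(x)+A(x)w\|$ with $w=(\lambda,\xi)$ and $\xi\ge0$ supported on the active constraints. Then $\|w\|\le(K+R(x,\lambda))/\delta$. This gives (c), and also (b) when $\|x-x'\|$ exceeds any fixed positive number.

If $\|x-x'\|$ is small, every constraint active at $x'$ has a column in $A(x)$. Subtracting the two representations gives
$$\delta\|\lambda-\lambda'\|\le R(x,\lambda)+R(x',\lambda')+M(1+\|w'\|)\|x-x'\|$$
for a constant $M$. Together with the bound on $w'$, this yields (b). □

## 3 Convergence Analysis

Assumption (H1) is in force throughout. The letters $c$ and $M$ denote positive constants that may change from line to line, and $a\lesssim b$ means $a\le Mb$. These constants depend only on $K,\kappa,\nu,r,\beta,\gamma,\Lambda,\theta_0$, and on $\alpha$ and $p$ where these occur. They do not depend on $n$, $m$ or $k$, and they are otherwise independent of $\{\eta_k\}$.

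We begin with the geometry of the path.

**Lemma 1.** *The index $J$ is finite, and the path satisfies*
$$a_{j+1}\le3a_j\quad(1\le j<J),\qquad q(z_j)\le q(z_{j-1})-\tfrac\rho2\sigma_j^2\quad(1\le j\le J).$$

*Proof:* The projection is nonexpansive and $\|I-B_k/\rho\|\le2$. Hence $\sigma_{j+1}\le2\sigma_j\le2a_j$. The projection inequality gives $\langle\nabla q(z_{j-1}),z_j-z_{j-1}\rangle\le-\rho\sigma_j^2$, and the decrease of $q$ follows from $\|B_k\|\le\rho$.

If $\sigma_1=0$, then $J=1$. Otherwise, as long as the path continues we have $a_j\ge\sigma_j>a_j^2\ge\sigma_1^2$. So $a_j<1$, while $a_j$ grows by at least $\sigma_1^2$ at each step. □

The next result shows that the method is well defined, and that a step is only cut short when its squared length is comparable with the reserve $S_k$. The argument for $\theta_k$ is that of [10, 11].

**Theorem 1.** *Algorithm 1 is well defined. We have $\theta_k\ge c$ and $\rho\le M$, and each of them changes at most $M$ times. If iteration $k$ is not full, then*
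$$S_k\lesssim s_k^2. \tag{8}$$
*If $\Delta_k=\sqrt{S_k}$, iteration $k$ tests at most $M$ trial points.*

*Proof:* By (4),
$$f(y_k)-f(x_k)\le K\beta h(x_k)\le \frac{K\beta}{1-r}\big(h(x_k)-h(y_k)\big).$$
So (5) holds once $\theta_{k+1}\le(1-r)/(2(K\beta+1-r))$. This proves the claims on $\theta_k$.

For $z\in T(y_k)$, Taylor's formula gives
$$h(z)\le h(y_k)+\tfrac K2\|z-y_k\|^2, \tag{9}$$
and $f(z)\le f(y_k)+\langle\nabla f(y_k),z-y_k\rangle+\frac K2\|z-y_k\|^2$. In view of (5), the point $z_j$ passes (7) whenever
$$\theta_{k+1}\langle\nabla f(y_k),z_j-y_k\rangle+(\gamma+K/2)a_j^2\le S_k. \tag{10}$$
For $j=1$ the inner product is at most $-\rho a_1^2$. Hence $z_1$ passes if $\theta_{k+1}\rho\ge\gamma+K/2$. Since also $\|B_k\|\le K(1+\Lambda)$, the claims on $\rho$ follow.

For general $j$, the inequality $q(z_j)\le0$ bounds the inner product in (10) by $\rho a_j^2/2$. So there is a constant $A$ such that
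$$z_j\text{ passes (7) whenever }Aa_j^2\le S_k. \tag{11}$$
Suppose iteration $k$ is not full. If $j_k=J$, then $s_k\ge\Delta_k\ge\sqrt{S_k}$. If $j_k<J$, let $j$ be the last rejected index. Either $a_{j_k+1}>a_j/2$, or $j_k=1$ and $a_1>a_j/2$. In both cases Lemma 1 gives $a_j\le6s_k$, so $S_k<36As_k^2$ by (11).

Finally, let $\Delta_k=\sqrt{S_k}$. Either $J=1$ or $a_J\le3a_{J-1}<3\sqrt{S_k}$. Each rejection at least halves $a_j$, leads to $j=1$, or doubles $\rho$. The last claim therefore follows from (11). □

Define the gap
$$g_k=\mathcal T_k-\phi(x_{k+1},\theta_{k+1}).$$
Its weighted sum is bounded, whatever the memory.

**Lemma 2.** *We have $h(x_k)+s_k^2+h(x_{k+1})\lesssim g_k\le2K$ and*
$$\sum_{k=0}^\infty\frac{g_k}{Q_{k+1}}\le M. \tag{12}$$
*If $k\ge1$ and $\theta_{k+1}=\theta_k$, then*
$$\mathcal T_k=\mathcal T_{k-1}-\frac{g_{k-1}}{Q_k},\qquad S_k=\Big(1-\frac1{Q_k}\Big)g_{k-1}. \tag{13}$$

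*Proof:* By (7) and (4), $g_k\ge\gamma s_k^2+\frac12(1-r)^2h(x_k)$. Then (9) bounds $h(x_{k+1})$. All values of $\phi$ lie in $[-K,K]$, and so do $C_k$ and $\mathcal T_k$.

By (3), $C_k=\mathcal T_{k-1}-g_{k-1}/Q_k\ge\phi(x_k,\theta_k)$. If $\theta_{k+1}=\theta_k$, it follows that $\mathcal T_k=C_k$, which gives (13). At the boundedly many other indices, $\mathcal T_k\le C_k+2K$. Summation gives (12). □

Since $\sum1/Q_k=\infty$, we get $\liminf g_k=0$. As $\sigma_1\le s_k$, both the infeasibility and the approximate gradient projection of [18] tend to zero along a subsequence of $\{y_k\}$. This conclusion does not use (H2). The next three lemmas do.

**Lemma 3.** *Assume (H2). There is a constant $\bar g>0$ such that, if $g_k\le\bar g$, then (6) holds and there are $\mu_1=\lambda_k,\mu_2,\dots,\mu_{j_k}$ with*
$$h(z_j)\le\nu,\qquad R(z_j,\mu_j)\lesssim\sigma_j+a_j^2\qquad(1\le j\le j_k). \tag{14}$$
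*In particular, $\omega(u_k)\lesssim\pi_k+g_k$.*

*Proof:* Write $y=y_k$. By Lemma 2 and (9), $h(z_j)+a_j^2\lesssim g_k$ for $j\le j_k$. For small $\bar g$ we thus have $h(z_j)\le\nu$, $a_j\le1/(2\kappa K)$ and $\rho a_j\le K$. Assumption (H2)(a) at $z_j$, together with $\|\nabla H(z_j)-\nabla H(y)\|\le Ka_j$, gives
$$\|\mu\|\le2\kappa\operatorname{dist}\big(-\nabla H(y)^T\mu,N_\Omega(z_j)\big)\quad\text{for all }\mu. \tag{15}$$
So $-\nabla H(y)^T\mu\in N_\Omega(z_j)$ forces $\mu=0$. Under this condition, $N_{T(y)}(z_j)=\operatorname{range}\nabla H(y)^T+N_\Omega(z_j)$ by [21, Theorem 6.14]. Hence there is $\mu_j$ with
$$-\nabla q(z_{j-1})-\rho(z_j-z_{j-1})-\nabla H(y)^T\mu_j\in N_\Omega(z_j).$$
By (15), any such vector satisfies $\|\mu_j\|\le2\kappa(K+\rho a_j)\le4\kappa K$. Expanding $\nabla L(z_j,\mu_j)$ about $y$ gives
$$\begin{aligned}R(z_j,\mu_j)&\le\big\|(\nabla^2L(y,\mu_j)-B_k)(z_j-y)\big\|+\|(B_k-\rho I)(z_j-z_{j-1})\|+Ma_j^2\\&\le K\|\mu_j-\lambda_k\|a_j+2\rho\sigma_j+Ma_j^2.\end{aligned} \tag{16}$$

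First, this shows $R(z_j,\mu_j)\lesssim a_j$. After reducing $\bar g$, (H2)(c) gives $\|\mu_1\|\le\Lambda$. So (6) holds, and we may take $\mu_1=\lambda_k$.

Now (H2)(b), applied to $(z_j,\mu_j)$ and $(z_1,\lambda_k)$, gives $\|\mu_j-\lambda_k\|\lesssim a_j$. Substituting this in (16) proves (14). □

The penalty function may increase along the path, but the Lagrangian decreases up to terms of higher order.

**Lemma 4.** *Assume (H2) and $g_k\le\bar g$. Then*
$$L(x_{k+1},\lambda_k)\le L(x_k,\lambda_k)-\frac14\sum_{j=1}^{j_k}\sigma_j^2+M\big(h(x_k)^2+s_k^3\big).$$

*Proof:* Let $y=y_k$ and $\ell(z)=\langle\nabla L(y,\lambda_k),z-y\rangle+\frac\rho2\|z-y\|^2$. On $T(y)$ we have $\langle\nabla L(y,\lambda_k),z-y\rangle=\langle\nabla f(y),z-y\rangle$, so $q\le\ell$ there.

By (6), $z_1$ minimizes the $\rho$-strongly convex function $\ell$ over all of $\Omega$, and $x_k\in\Omega$. Also $\|x_k-z_1\|^2\ge\sigma_1^2/2-\|x_k-y\|^2$. Using (4), we obtain
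$$q(z_1)\le\ell(z_1)\le\ell(x_k)-\tfrac\rho2\|x_k-z_1\|^2\le L(x_k,\lambda_k)-L(y,\lambda_k)-\tfrac14\sigma_1^2+Mh(x_k)^2.$$
Lemma 1 gives $q(x_{k+1})\le q(z_1)-\frac12\sum_{j=2}^{j_k}\sigma_j^2$. Taylor's formula gives $L(x_{k+1},\lambda_k)\le L(y,\lambda_k)+q(x_{k+1})+Ms_k^3$. Adding the three inequalities proves the lemma. □

We come to the central estimate. Define $v_k\ge0$ by
$$v_k^2=\mathcal T_k-\theta_{k+1}L(x_{k+1},\lambda_k).$$
Since $\theta_{k+1}(1+\Lambda)\le1$, we have $0\le v_k^2-g_k\le2h(x_{k+1})$. Hence, by Lemma 2,
$$g_k\le v_k^2\lesssim g_k. \tag{17}$$
The next lemma says that $v_k$ behaves like a speed. The KKT residual accelerates it, against a friction $1/Q_k$ and a quadratic drag.

**Lemma 5.** *Assume (H2). For all $k\ge1$ with $\theta_{k+1}=\theta_k$,*
$$c\,\omega(u_k)\le v_k-v_{k-1}+\frac{v_{k-1}}{Q_k}+M\big(v_{k-1}^2+v_k^2\big). \tag{18}$$

*Proof:* The quantities $\omega(u_k)$ and $v_{k-1}$ are bounded. So (18) holds with a large $M$ if $v_{k-1}^2$ or $v_k^2$ exceeds $\bar g$. Suppose neither does. Then Lemmas 3 and 4 apply at iterations $k-1$ and $k$.

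Put $\theta=\theta_k$ and $b^2=(1-1/Q_k)v_{k-1}^2$, with $b\ge0$. By (13) and (17),
$$\begin{aligned}v_k^2&=v_{k-1}^2-\frac{g_{k-1}}{Q_k}+\theta\big[L(x_k,\lambda_{k-1})-L(x_{k+1},\lambda_k)\big]\\&\ge b^2+\theta\big[L(x_k,\lambda_k)-L(x_{k+1},\lambda_k)\big]-\|\lambda_k-\lambda_{k-1}\|\,h(x_k).\end{aligned}$$
The points $z_1$ of iterations $k-1$ and $k$ are at most $s_{k-1}+\beta h(x_k)+s_k$ apart. So (14) and (H2)(b) give $\|\lambda_k-\lambda_{k-1}\|\lesssim v_{k-1}+v_k$. Moreover $h(x_k)+s_k^2\lesssim v_k^2$. Lemma 4 now yields
$$\big(1+M(v_{k-1}+v_k)\big)v_k^2\ge b^2+\frac\theta4\sum_{j=1}^{j_k}\sigma_j^2\ge b^2+\frac\theta4\pi_ks_k. \tag{19}$$

Suppose that iteration $k$ is not full. Then (8), (13) and (17) give $b\lesssim s_k$. Since also $\pi_k\le s_k$, the right-hand side of (19) is at least $(b+c\pi_k)^2$. Taking square roots gives
$$b+c\pi_k\le v_k+M(v_{k-1}+v_k)v_k. \tag{20}$$
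If iteration $k$ is full, (19) gives (20) without the term $c\pi_k$. But then $\pi_k\le s_k^2\lesssim v_k^2$, so (20) again holds with a larger $M$.

To finish, use $b\ge(1-1/Q_k)v_{k-1}$ and $\omega(u_k)\lesssim\pi_k+v_k^2$. □

**Theorem 2.** *Assume (H1) and (H2). For every sequence $\eta_k\in[0,1]$ and every $N\ge1$,*
$$\sum_{k=1}^N\omega(u_k)\lesssim\max_{k\le N}Q_k+\Big(\sum_{k=1}^N\frac1{Q_k}\Big)^{1/2}.$$

*Proof:* At the boundedly many indices with $\theta_{k+1}\ne\theta_k$, inequality (18) holds after adding a constant to its right-hand side. Sum (18) over $k=1,\dots,N$. The differences $v_k-v_{k-1}$ add up to at most $M$. By (12) and (17), $\sum_{k\ge0}v_k^2/Q_{k+1}\le M$. Therefore
$$\sum_{k=1}^N\frac{v_{k-1}}{Q_k}\lesssim\Big(\sum_{k=1}^N\frac1{Q_k}\Big)^{1/2},\qquad\sum_{k=0}^Nv_k^2\lesssim\max_{k\le N+1}Q_k\le2\max_{k\le N}Q_k,$$
the first by the Cauchy–Schwarz inequality. □

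For $\varepsilon\in(0,1/4]$, let $N(\varepsilon)$ be the number of iterations performed until some $u_k$ is an $\varepsilon$-KKT point.

**Corollary 1.** *Assume (H1) and (H2).*

1. *If $Q_k=(k+1)^\alpha$ with $0\le\alpha<1$, then $N(\varepsilon)\lesssim\varepsilon^{-\max\{2/(1+\alpha),\,1/(1-\alpha)\}}$.*
2. *If $\eta_k\equiv\eta<1$, then $N(\varepsilon)\lesssim(1-\eta)\varepsilon^{-2}+(1-\eta)^{-1}\varepsilon^{-1}$.*

*With $\Delta_k=\sqrt{S_k}$, the same bounds hold for the number of evaluations of $f$, $H$ and their derivatives outside the restoration phase.*

*Proof:* In case 1, Theorem 2 gives $\min_{k\le N}\omega(u_k)\lesssim N^{-(1-\alpha)}+N^{-(1+\alpha)/2}$.

In case 2, put $Q=1/(1-\eta)$. Then $Q_k=Q(1-\eta^{k+1})\le Q$, and so
$$\frac1{Q_k}=\frac1Q+\frac{\eta^{k+1}}{Q_k}. \tag{21}$$
Hence $\sum_{k=1}^N1/Q_k\le N/Q+Q$, and $\min_{k\le N}\omega(u_k)\lesssim Q/N+(NQ)^{-1/2}$.

The last claim follows from Theorem 1. □

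Growing memory also gives the full steps and fast local convergence anticipated in [11]. Quadratic convergence of an IRM without an acceptance test was studied in [2]. The mechanism by which one accepted step protects the next appears in [20].

**Theorem 3.** *Assume (H1), (H2), $Q_k\to\infty$ and $x_k\to x^*$. Then $x^*$ is a KKT point with a unique multiplier $\lambda^*$. If $\nabla^2L(x^*,\lambda^*)$ is positive definite on $\ker\nabla H(x^*)$, then all but finitely many iterations are full, and*
$$\omega(x_{k+1})=O\big(\omega(x_k)^2+h(y_k)\big).$$
*In particular, $\omega(x_k)\to0$ quadratically if $h(y_k)=O(h(x_k)^2)$.*

*Proof:* We consider only large $k$, so that $\theta_k$ and $\rho$ are constant. Constants in this proof may depend on $x^*$. By (13), $\mathcal T_k$ converges, and hence so does $g_k$. Its limit is $0$ by (12), so $v_k\to0$. By (14) and (H2)(b), $x^*$ is a KKT point, its multiplier is unique, and $\lambda_k\to\lambda^*$.

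By (H2)(a), $\nabla H(x^*)$ has full row rank. So $B_k$ is uniformly positive definite on $\ker\nabla H(y_k)$. Let $P$ be the orthogonal projector onto this kernel. Since $\operatorname{Proj}_{T(y_k)}(w)$ depends only on $Pw$,
$$\sigma_{j+1}\le\|P(I-B_k/\rho)P\|\,\sigma_j\le(1-c)\sigma_j.$$
Thus $s_k\lesssim\sigma_1$.

We claim that $\sigma_1\lesssim\omega(x_k)$. Drop the index $k$ from $x_k$ and $y_k$. By (H2)(a), the infimum defining $\omega(x)$ is attained at some $\lambda$ with $\|\lambda\|\le2\kappa K$. So $e-\nabla L(x,\lambda)\in N_\Omega(x)$ for some $e$ with $\|e\|\le\omega(x)$. Monotonicity of $N_\Omega$, relation (6) and $\nabla H(y)(z_1-y)=0$ give
$$\rho\langle z_1-y,z_1-x\rangle\le\langle\nabla L(x,\lambda)-\nabla L(y,\lambda)-e,\,z_1-x\rangle+\langle\lambda-\lambda_k,\nabla H(y)(y-x)\rangle.$$
Here $\|y-x\|\le\beta\omega(x)$, and $\|\lambda-\lambda_k\|\lesssim\sigma_1+\omega(x)$ by (H2)(b). Hence $\sigma_1^2\lesssim\omega(x)(\sigma_1+\omega(x))$, which proves the claim.

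If iteration $k$ is not full, then $s_k>0$, so $v_k>0$. Also $v_{k-1}\lesssim s_k\lesssim\sigma_1$ by (8), (13) and (17). Then (19) gives $v_k^2\ge(1+c)v_{k-1}^2$. As $v_k\to0$, infinitely many iterations are full.

If iteration $k-1$ is full, (9) and (14) give
$$\omega(x_k)\lesssim s_{k-1}^2+h(y_{k-1})\lesssim v_{k-1}^2, \tag{22}$$
so $s_k\lesssim v_{k-1}^2$. For large $k$ this is incompatible with having both $s_k>0$ and $v_{k-1}\lesssim s_k$. So iteration $k$ is full as well. The rate follows from the first inequality in (22) and $s_k\lesssim\omega(x_k)$. □

We close the section with models of degree $p\ge2$. For these we replace (H2) by the assumption that the restoration is exact and smooth, as it is near the Stiefel and Grassmann manifolds considered in [11].

**(H3)** $y_k=\Pi(x_k)$, where $\Pi:\Omega\to\Gamma$ satisfies $\|\Pi(x)-x\|\le\beta h(x)$. The Jacobian $\nabla H$ has rank $m$ on $\Gamma$. For some $\nu>0$, the set $\{x\mid\operatorname{dist}(x,\Gamma)<\nu\}$ is contained in $\Omega$. On this set, $\Pi$ and $F=f\circ\Pi$ are $C^{p+1}$, with derivatives of orders $1,\dots,p+1$ bounded by $K$.

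Modify Algorithm 1 as follows. Take $\Lambda\ge K\beta$, start with $\rho=21K$, and omit $\lambda_k$ and $B_k$. Let $q$ be the Taylor polynomial of degree $p$ of $F-F(y_k)$ at $y_k$. Replace $\sigma_j\le a_j^2$ by $\sigma_j\le a_j^p$, both in Step 3 and in the definition of a full iteration. The test (7) is unchanged.

**Theorem 4.** *Assume (H1) and (H3), and let $Q_k=(k+1)^\alpha$ with $0\le\alpha<1$. The modified algorithm satisfies*
$$\min_{k\le N}\omega(\Pi(u_k))\lesssim N^{-(1+\alpha)/2}+N^{-p(1-\alpha)/2}.$$
*For $\alpha=(p-1)/(p+1)$, it finds an $\varepsilon$-KKT point in $O(\varepsilon^{-(p+1)/p})$ iterations.*

*Proof:* Let $y=y_k$, and let $P$ be the projector onto $\ker\nabla H(y)$. For $d$ in this kernel, $h(y+td)=O(t^2)$, so $D\Pi(y)d=d$. Hence $P\nabla F(y)=P\nabla f(y)$.

Within distance $3$ of $y$ we have $\|\nabla^2q\|\le e^3K\le\rho$. The path stays in this ball, because $a_1<1$, the path stops once $a_j\ge1$, and inductively $a_{j+1}\le3a_j$. So the proofs of Lemma 1, Theorem 1 and Lemma 2 still apply.

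Now define $v_k^2=\mathcal T_k-\theta_{k+1}F(x_{k+1})$. Since $|F-f|\le\Lambda h$, relation (17) holds. Suppose that $\theta_{k+1}=\theta_k$ and that $v_k$ is below a small constant. Since $F(x_k)=F(y)$, Lemma 1 and Taylor's formula give
$$F(x_{k+1})\le F(x_k)-\tfrac12\pi_ks_k+Ms_k^{p+1}.$$
With $b$ as in Lemma 5, it follows that $(1+Mv_k^{p-1})v_k^2\ge b^2+c\pi_ks_k$. The two cases in the proof of that lemma now give $b+c\pi_k\le v_k+Mv_k^p$.

Let $u_k=z_j$ and $w=\Pi(u_k)$. The point $z_j$ is interior to $\Omega$, so $\rho\sigma_j=\|P\nabla q(z_{j-1})\|$. Hence $\|P\nabla F(u_k)\|\lesssim\pi_k+v_k^p$. As $H\circ\Pi=0$, the derivative $D\Pi(u_k)$ maps $\ker\nabla H(y)$ into $\ker\nabla H(w)$. On the first kernel it differs from the identity by at most $Ks_k\le1/2$. The two kernels have equal dimension, so this map is a bijection whose inverse has norm at most $2$. Thus $\omega(w)\le2\|P\nabla F(u_k)\|$, and
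$$c\,\omega(\Pi(u_k))\le v_k-(1-1/Q_k)v_{k-1}+Mv_k^p. \tag{23}$$

We may assume that $N$ is large. By (12) and (17), $\sum_{k\le N}v_k^2\lesssim N^\alpha$. Let $\delta=M_0N^{-(1-\alpha)/2}$ with $M_0$ a large constant. Then the set $\mathcal G$ of indices $1\le k\le N$ with $v_k<\delta$ and $\theta_{k+1}=\theta_k$ has at least $N/2$ elements. Put $\tilde v_k=\min\{v_k,\delta\}$ and
$$E_k=\tilde v_k-\tilde v_{k-1}+\delta/Q_k+M\delta^p.$$
For $k\in\mathcal G$, (23) gives $E_k\ge c\,\omega(\Pi(u_k))$. If $v_k\ge\delta$, then $E_k\ge0$. At the boundedly many remaining indices, $E_k\ge-\delta$. Summing gives
$$\sum_{k\in\mathcal G}\omega(\Pi(u_k))\lesssim\delta N^{1-\alpha}+N\delta^p,$$
and it remains to divide by $N/2$. □

## 4 Worst-case Examples

Two families of problems show that Corollary 1 is sharp. As usual in complexity theory, the examples depend on $\varepsilon\in(0,1/4]$, while the constants in the assumptions do not.

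### 4.1 Too little memory: a helix

Write $x=(\xi_1,\xi_2,t)$ and consider
$$f(x)=-\sin(4\varepsilon t),\qquad H(x)=(\xi_1-\cos t,\ \xi_2-\sin t),\qquad\Omega=[-2,2]^2\times\mathbb R, \tag{24}$$
with $x_0=(1,0,0)$. Assumption (H1) holds with $K=4$.

Points with $h(x)\le1/2$ are interior to $\Omega$. At such points, the first two components of both $\nabla H(x)^T\lambda$ and $\nabla L(x,\lambda)$ form the vector $\lambda$. So (H2) holds with $\kappa=1$ and $\nu=1/2$. The map $\Pi(x)=(\cos t,\sin t,t)$ satisfies (4), and (H3) for every $p$. If a compact $\Omega$ is wanted, the bound $|t|\le1/\varepsilon$ can be added without affecting (H1), (H2) or the proof below.

**Theorem 5.** *Consider any method that performs Steps 1 and 2 with some $\theta_0\in(0,1)$, chooses an arbitrary $x_{k+1}\in T(y_k)$ satisfying (2), and updates by (3) with arbitrary $\eta_k\in[0,1]$. Apply it to (24). If $x$ or $\Pi(x)$ is an $\varepsilon$-KKT point for some $x\in T(y_N)$, then*
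$$\sum_{k=0}^NQ_k\ge c\,\varepsilon^{-2},$$
*where $c>0$ depends only on $r$, $\beta$ and $\theta_0$.*

*Proof:* The kernel of $\nabla H(x)$ is spanned by $\tau(t)=(-\sin t,\cos t,1)$. If $|t|\le1/(4\varepsilon)$ and $h(x)\le1/2$, then for every $\lambda$,
$$R(x,\lambda)\ge\frac{|\langle\nabla f(x),\tau(t)\rangle|}{\sqrt2}\ge\frac{4\varepsilon\cos1}{\sqrt2}>\varepsilon.$$
So every $\varepsilon$-KKT point has $|t|>1/(4\varepsilon)$.

Let $t$ be the last coordinate of $y_k$. Every point of $T(y_k)$ has the form $y_k+d\,\tau(t)$ with $|d|\le4\sqrt2$. Write $x_{k+1}=y_k+d_k\tau(t)$. Identifying $\mathbb R^2$ with $\mathbb C$, we have
$$H(x_{k+1})-H(y_k)=e^{it}\big(1+id_k-e^{id_k}\big).$$
The modulus of this number is at least $\sqrt{1+d_k^2}-1\ge d_k^2/7$. Hence $d_k^2\le7(h(x_k)+h(x_{k+1}))$. By (4) and $h\le4$, the last coordinates $t_k$ of the iterates $x_k$ satisfy
$$|t_{k+1}-t_k|\lesssim\sqrt{h(x_k)}+\sqrt{h(x_{k+1})}.$$

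The proofs of (12) and of $h(x_k)\lesssim g_k$ used only Steps 1 and 2, the test (2) and the update (3). So $\sum_kh(x_k)/Q_{k+1}\le M$ for the present method too. By the Cauchy–Schwarz inequality,
$$\frac1{4\varepsilon}<|t_N|+4\beta+4\sqrt2\lesssim1+\sum_{k=0}^N\sqrt{h(x_k)}\lesssim\Big(\sum_{k=0}^NQ_{k+1}\Big)^{1/2}.$$
Since $Q_{k+1}\le2Q_k$, the result follows. □

Theorem 5 covers Algorithm 1 and its modification. It also covers the methods of [10] and [11] when $h=\|H\|$, the directions are tangent, and the restoration satisfies (4). In that setting their worst case is at least of order $\varepsilon^{-2}$, even if the directions are chosen with complete knowledge of the problem. The theorem relies on the decrease required by (2). It says nothing about other merit functions, or about methods that correct a trial point before testing it.

### 4.2 Too much memory: a staircase

With a long memory, Algorithm 1 can keep accepting steps that make almost no progress. The construction uses Hermite interpolation, as in [5].

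**Theorem 6.** *Let $\{Q_k\}$ be prescribed and nondecreasing, with $Q_1\ge5/4$. Suppose that*
$$\sum_{k=0}^N\big(\varepsilon Q_k^{-1}+Q_k^{-3}\big)\le D. \tag{25}$$
*Then there is a problem satisfying (H1) and (H2), with $\kappa=1$, $\nu=1/2$ and $K$ depending only on $D$, $\gamma$ and $\theta_0$, on which Algorithm 1 gives $\omega(u_k)>\varepsilon$ for all $k\le N$. This holds for every admissible choice of $\Delta_k$.*

*Proof:* Let $m_k=\lfloor\min\{Q_k,(2\varepsilon)^{-1/2}\}\rfloor$ and $b_k=1/m_k$. Then $b_0=1$, the sequence $b_k$ is nonincreasing, and
$$b_k\ge1/Q_k,\qquad2\varepsilon\le b_k^2\le4(Q_k^{-2}+2\varepsilon).$$
Put $G=\max\{\gamma,5\}$, $t_0=0$ and $t_{k+1}=t_k+b_k$. Let $\psi$ be the $C^2$ piecewise quintic on $[0,t_{N+2}]$ with $\psi(0)=0$ and
$$\psi(t_k)-\psi(t_{k+1})=\frac{Gb_k^2}{\theta_0Q_k},\qquad\psi'(t_k)=-b_k^2,\qquad\psi''(t_k)=0.$$
Extend it to $\mathbb R$ by its two end pieces.

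On each interval, $\psi(t_k+b_k\zeta)=\psi(t_k)+b_k^3P_k(\zeta)$ for $\zeta\in[0,1]$. The values and first two derivatives of $P_k$ at $0$ and $1$ are bounded by $G/\theta_0$. So $\psi'$, $\psi''$ and $\psi'''$ are uniformly bounded on $[0,t_{N+2}]$. By (25), so is $\psi$.

Take $f(t,w)=\psi(t)$, $H(t,w)=w$, $\Omega=[0,t_{N+2}]\times[-1,1]$ and $x_0=(0,0)$. Then (H1) holds. Assumption (H2) holds because, for $|w|\le1/2$, normal vectors have zero second component.

We show by induction that $x_{k+1}=(t_{k+1},0)$ and $g_k\ge Gb_k^2$. At $x_k=(t_k,0)$ we have $y_k=x_k$, $\theta_{k+1}=\theta_0$, $B_k=0$ and $\rho=1$. So $\sigma_j=b_k^2$ and $a_j=jb_k^2$, and $\sigma_j\le a_j^2$ first holds at $j=m_k$. For $k=0$ this gives $J=1$. For $k\ge1$, (13) gives
$$S_k\ge(1-1/Q_k)Gb_{k-1}^2\ge b_k^2,$$
so $\Delta_k\ge b_k$ and again $J=m_k$. Thus $z_J=(t_{k+1},0)$, and
$$\mathcal T_k-\phi(z_J,\theta_0)=S_k+Gb_k^2/Q_k\ge Gb_k^2\ge\gamma a_J^2.$$
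For $k=0$ this uses $Q_0=1$. So $z_J$ is accepted, which completes the induction.

All the $\sigma_j$ of an iteration are equal, so $u_k=x_{k+1}$. Therefore $\omega(u_k)=b_{k+1}^2\ge2\varepsilon$. □

### 4.3 The exact complexity

Fix $\kappa\ge1$ and $\nu\le1/2$, and fix $K$ large enough in terms of the parameters of the algorithm (including $\alpha$). Let $N^*(\varepsilon)$ be the supremum of $N(\varepsilon)$ over all problems satisfying (H1) and (H2) with these constants, and over all runs in which Step 1 succeeds.

**Corollary 2.** *If $Q_k=(k+1)^\alpha$ with $0\le\alpha<1$, then*
$$N^*(\varepsilon)=\Theta\big(\varepsilon^{-\max\{2/(1+\alpha),\,1/(1-\alpha)\}}\big).$$
*If $\eta_k\equiv\eta$ with $1-\eta\ge e^{-1/\varepsilon}$, then, with constants independent of $\eta$,*
$$N^*(\varepsilon)=\Theta\big((1-\eta)\varepsilon^{-2}+(1-\eta)^{-1}\varepsilon^{-1}\big).$$

*Proof:* The upper bounds are those of Corollary 1.

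For the power schedule, Theorem 5 gives $N^*(\varepsilon)^{1+\alpha}\ge c\varepsilon^{-2}$. This suffices for $\alpha\le1/3$. For $\alpha>1/3$ we have $Q_1>5/4$ and $\sum Q_k^{-3}<\infty$. So Theorem 6 applies with $N=\lfloor\varepsilon^{-1/(1-\alpha)}\rfloor$ and $D$ depending only on $\alpha$.

For constant $\eta$, put $Q=1/(1-\eta)$. If $Q\le2\varepsilon^{-1/2}$, the term $\varepsilon^{-2}/Q$ dominates up to a constant, and Theorem 5 gives it.

If $Q>2\varepsilon^{-1/2}$, the term $Q/\varepsilon$ dominates, and $Q_1\ge3/2$. Since $Q_k\ge(k+1)\eta^k$, (21) gives $1/Q_k\le1/Q+1/(k+1)$. For $N=\lfloor Q/\varepsilon\rfloor$, the sum in (25) is then at most an absolute constant times
$$1+\varepsilon\log(N+1)+\frac1{\varepsilon Q^2}.$$
This is bounded because $Q\le e^{1/\varepsilon}$. So Theorem 6 applies. □

For models of degree $p$ under (H1) and (H3), Theorems 4 and 5 show that the worst case is $\Theta(\varepsilon^{-2/(1+\alpha)})$ for $0\le\alpha\le(p-1)/(p+1)$. Thus $(p-1)/(p+1)$ is the least exponent for which the order $\varepsilon^{-(p+1)/p}$ is reached.

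## 5 Conclusion

For smooth nondegenerate problems with a successful restoration phase, the averaging introduced in [11] determines the complexity exponent of Inexact Restoration. Under the test (2), bounded memory confines every tangent strategy to the order $\varepsilon^{-2}$. The choice $Q_k=(k+1)^{1/3}$ gives Algorithm 1 the order $\varepsilon^{-3/2}$, without correction steps and without knowledge of $\varepsilon$. Every other power gives a worse order.

If $\eta$ must be constant, the best choice has $1-\eta$ of order $\sqrt\varepsilon$. This agrees qualitatively with the success of $\eta=0.99$ in [11], although those experiments used other tangent steps and our bounds concern the worst case. We have not tested the growing schedule numerically, and we do not know whether (H2)(b) can be dropped.
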